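\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf A Short Proof of Opinion Fluctuations under Bounded Confidence in Social Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the clique model of Zhang, Yuan, Wang, Altafini and Shi, each of $n$ nodes repeatedly samples $m$ nodes, and moves toward their average opinion if it lies within distance $\eta$ of its own. Their main theorem says that independent uniform initial opinions fail to converge with positive probability when $m\geq4$, $m<n<2m-1$, and $\eta$ is below a bound of order $m^{-2}$. We give a half-page proof that works for all $3\leq m<n$ and $\eta<1/(2m)$. It exhibits a box of opinion vectors that the dynamics never leave. In this box two nodes are frozen, while convergence would almost surely force them to agree. We also give a short proof of their convergence theorem for $m=n$. That theorem shows that the condition $m<n$, which their statement leaves implicit, is necessary.
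\end{abstract}

\section{Introduction}

People who discuss an issue in a group often react to the prevailing view of the group more than to any single member. Models of opinion dynamics ask what such repeated reactions lead to. In the averaging model of DeGroot \cite{degroot}, a sufficiently connected society reaches a consensus. The bounded confidence models of Deffuant et al.\ \cite{deffuant} and of Hegselmann and Krause \cite{hk} let agents ignore distant opinions. With a common confidence bound the opinions still converge, although possibly to several clusters; see the survey \cite{survey}.

Opinions that never settle usually come from some difference between the agents. Stubborn agents who disagree keep the rest of a network fluctuating \cite{acemoglu}. Non-convergent trajectories have also been constructed for unequal confidence or influence radii \cite{etesami,hegarty} and for bounds that depend on the current opinion \cite{luo}. Zhang, Yuan, Wang, Altafini and Shi \cite{source} found fluctuations among agents who all share one fixed confidence bound $\eta$. In their model, each of $n$ nodes compares its opinion with the average of a random clique of $m$ nodes. Their proof classifies the clique averages, estimates the widths of the classes and the gaps between them, follows one moving node through several cases, and integrates a joint density of order statistics.

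In this paper we prove their fluctuation theorem without any of these steps, and in the larger range $3\leq m<n$, $\eta<1/(2m)$. We start the opinions near
\[
\big(0,\,0,\,1,\,\tfrac12,\dots,\tfrac12\big).
\]
At this point the difference between an opinion and a clique average is always a multiple of $1/(2m)$. Near it, therefore, the cliques that a node accepts are fixed once and for all. Nodes 1 and 2 accept none. Node 4 accepts two cliques that differ only by exchanging nodes 1 and 2, and in a limit it cannot agree with both.

Section \ref{sec:model} recalls the model and the theorem of \cite{source}. Section \ref{sec:results} states the results and compares the proofs, and Section \ref{sec:conclusions} concludes. The proofs are in the Appendix. The only outside result they use is the second Borel--Cantelli lemma.

\section{Problem Definition}\label{sec:model}

\subsection{The Social Network Model}

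We use the model of \cite{source}. The nodes form the set $\mathrm V=\{1,\dots,n\}$, and a {\it clique} is any subset of $\mathrm V$ with $m$ elements, where $1\leq m\leq n$. For a vector $x\in\mathbb R^n$ and a clique $C$, write
\[
x_C=\frac1m\sum_{j\in C}x_j .
\]
Fix a mixing parameter $0<\delta<1$ and a confidence bound $\eta>0$. At time $t=0,1,\dots$, node $i$ has opinion $x_i(t)$ and selects a clique $C=\mathcal N_i(t)$, which may contain $i$. All nodes then update simultaneously:
\begin{equation}\label{model}
x_i(t+1)=\begin{cases}
(1-\delta)x_i(t)+\delta x_C(t), & \text{if } |x_C(t)-x_i(t)|\leq\eta,\\
x_i(t), & \text{otherwise.}
\end{cases}
\end{equation}
In the first case we say that node $i$ {\it accepts} $C$. The standing assumptions are those of \cite{source}.

\medskip
\noindent{\bf A1.} The selections $\mathcal N_i(t)$ are independent across nodes and times. The law of $\mathcal N_i(t)$ does not depend on $t$, and it gives positive probability to every clique.

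\medskip
\noindent{\bf A2.} The initial opinions are independent and uniform on $[0,1]$.

\medskip
We need only one consequence of A1. For a fixed clique $C$, the events ``all nodes select $C$ at time $t$'' are independent and have the same positive probability. By the second Borel--Cantelli lemma, the event
\[
\mathsf R=\{\text{for every clique $C$, there are infinitely many times at which all nodes select $C$}\}
\]
has probability one.

\subsection{Related Work}

The rule of accepting or rejecting an average of several sampled opinions appears in the long-range Deffuant--Weisbuch model of Zhang and Hong \cite{zhanghong}; see also \cite{zhanghonghu}. After \cite{source}, Zhang and Zhao \cite{zhangzhao} bounded the probabilities of convergence and consensus in the multiple selection model, and reported fluctuations in simulations. We know of no earlier proof of the fluctuation theorem besides the one in \cite{source}.

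Two ideas in our proof have precedents. The use of frozen extreme nodes to keep an intermediate node moving is taken from \cite{source}. Such nodes act like the stubborn agents of \cite{acemoglu}, and they also occur in \cite{etesami,luo}. Invariant neighborhoods in which the interaction pattern stays constant were used by Mirtabatabaei and Bullo \cite{mb} to prove convergence results for heterogeneous Hegselmann--Krause models.

\subsection{Problems of Interest}

\begin{definition}
The fluctuation event is
\[
\mathsf E_{\rm fluctuation}=\Big\{\liminf_{t\to\infty}x_i(t)<\limsup_{t\to\infty}x_i(t)\ \text{ for some } i\in\mathrm V\Big\}.
\]
\end{definition}

Opinions remain in $[0,1]$, so this is the event that the vector $x(t)$ does not converge. The main theorem of \cite{source}, Theorem 4 there, states that it is a nontrivial event when
\begin{equation}\label{old}
m\geq4,\qquad n<2m-1,\qquad \eta<\Big(2m+\frac{2m^3}{m-1}\Big)^{-1}.
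\end{equation}
This has to be read with $m<n$, since Theorem 1 of the same paper gives convergence for $m=n$. We take ``nontrivial'' in the strong sense that the probability is neither $0$ nor $1$. We address two questions.
\begin{itemize}
\item[{\bf Q1.}] Is there a direct reason for convergence when $m=n$?
\item[{\bf Q2.}] Is there a direct reason for fluctuation when $m<n$, and how much of (\ref{old}) does it need?
\end{itemize}

\section{Main Results}\label{sec:results}

\subsection{Almost Sure Convergence Conditions}

The first result is Theorem 1 of \cite{source}. We prove it again to show why $m=n$ must be excluded from the fluctuation theorem. It is not used in the proof of Theorem \ref{thm:fluct}.

\begin{theorem}\label{thm:conv}
If $m=n$, then under (\ref{model}) every opinion converges, whatever the initial state. In particular, $\mathbb P(\mathsf E_{\rm fluctuation})=0$.
\end{theorem}

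\subsection{Opinion Fluctuations}

Let $3\leq m<n$ and $\eta<1/(2m)$. Choose any $\varepsilon>0$ with
\begin{equation}\label{eps}
2\varepsilon\leq\eta<\frac1{2m}-2\varepsilon ,
\end{equation}
and define a point $p\in\mathbb R^n$ and a box around it by
\[
p=\big(0,0,1,\tfrac12,\dots,\tfrac12\big),\qquad
Q=\big\{x\in[0,1]^n:\ |x_i-p_i|\leq\varepsilon\ \text{ for all } i\in\mathrm V\big\}.
\]

\begin{theorem}\label{thm:fluct}
Let $3\leq m<n$ and $0<\eta<1/(2m)$, and take $\varepsilon$ and $Q$ as above. Then
\[
\mathbb P\big(\mathsf E_{\rm fluctuation}\ \big|\ x(0)\in Q\big)=1,
\]
and
\[
0<\frac{(2\varepsilon)^n}{8}\leq\mathbb P(\mathsf E_{\rm fluctuation})\leq1-\eta^n<1 .
\]
\end{theorem}

Condition (\ref{old}) implies $\eta<1/(4m)$. Hence Theorem \ref{thm:fluct} contains Theorem 4 of \cite{source}. In that range we may take $\varepsilon=\eta/2$, which gives the lower bound $\eta^n/8$. Together, the two theorems show that for $m\geq3$ and $\eta<1/(2m)$, fluctuations have positive probability if and only if $m<n$.

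\subsection{Further Discussions}

The proof in \cite{source} lets one node move between two frozen groups. Both groups must be smaller than a clique, which is why $n$ is bounded in terms of $m$ there. The motion of that node is then estimated to show that it does not disturb the groups. Three changes remove this work.
\begin{itemize}
\item[(i)] The coordinates of $p$ are multiples of $1/2$. This gives the gap $1/(2m)$ for all nodes and cliques at once, with no classification of clique averages.
\item[(ii)] The box is invariant by convexity. No trajectory has to be computed, and any number of nodes may move.
\item[(iii)] The box has an explicit volume, so order statistics are not needed.
\end{itemize}

Theorem \ref{thm:fluct} also gives an explicit initial event on which fluctuation is almost sure. Theorem 5 of \cite{source} proposes a different one, with $K-1$ opinions at $0$, one within $\beta<\eta$ of $1/2$, and the others at $1$. We do not reprove that statement, because it fails for small $\eta$. Appendix C gives a counterexample.

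\section{Conclusions}\label{sec:conclusions}

For $3\leq m<n$ and $\eta<1/(2m)$, fluctuations in the clique model arise from two frozen nodes that can replace one another in an accepted clique. This gives a short proof of the main theorem of \cite{source} and removes its upper bound on the network size. We have not treated $m\leq2<n$, and we do not claim that the bound $1/(2m)$ is optimal. Our lower bound on the probability of fluctuation is exponentially small in $n$, so it does not decide whether fluctuations are typical in large networks.

\section*{Appendix}

\section*{A. Proof of Theorem \ref{thm:conv}}

The only clique is $\mathrm V$. Put
\[
d_i(t)=x_i(t)-x_{\mathrm V}(t),\qquad A(t)=\{i:|d_i(t)|\leq\eta\},\qquad M(t)=\max_{i\in A(t)}|d_i(t)|,
\]
with $M(t)=0$ if $A(t)$ is empty. Node $i$ moves by $-\delta d_i(t)$ if $i\in A(t)$, and otherwise stays. Hence, for $i\in A(t)$,
\[
d_i(t+1)=(1-\delta)d_i(t)+\frac\delta n\sum_{j\in A(t)}d_j(t).
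\]
The sum is zero if $A(t)=\mathrm V$, and has at most $n-1$ terms otherwise. In both cases
\[
|d_i(t+1)|\leq(1-\delta/n)M(t)\leq\eta .
\]
Thus $A(t)\subseteq A(t+1)$, so $A(t)$ is eventually constant. From then on, $M(t+1)\leq(1-\delta/n)M(t)$. The increments $|x_i(t+1)-x_i(t)|\leq\delta M(t)$ are therefore summable, and every opinion converges. \hfill$\square$

\section*{B. Proof of Theorem \ref{thm:fluct}}

\noindent{\em Step 1. The box is invariant.} Let $x\in Q$, let $i$ be a node and let $C$ be a clique. Since $|x_i-p_i|\leq\varepsilon$ and $|x_C-p_C|\leq\varepsilon$, the number $x_C-x_i$ is within $2\varepsilon$ of $p_C-p_i$. The latter is an integer multiple of $1/(2m)$. So (\ref{eps}) gives
\begin{equation}\label{accept}
|x_C-x_i|\leq\eta\quad\Longleftrightarrow\quad p_C=p_i .
\end{equation}
If node $i$ accepts $C$, then both $x_i$ and $x_C$ lie in $[0,1]\cap[p_i-\varepsilon,p_i+\varepsilon]$, and so does its new opinion. Hence $x(0)\in Q$ implies $x(t)\in Q$ for all $t$, and (\ref{accept}) applies at every time.

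\medskip
\noindent{\em Step 2. There is no limit in the box.} Suppose that $x(0)\in Q$, that $x_1(0)\neq x_2(0)$, and that $\mathsf R$ occurs. The last two conditions hold almost surely.

Only two coordinates of $p$ are zero and $m\geq3$, so $p_C>0$ for every clique $C$. By (\ref{accept}), nodes 1 and 2 never move. Since $n>m$, we can form the cliques
\[
C=\{1\}\cup\{3,\dots,m+1\},\qquad D=\{2\}\cup\{3,\dots,m+1\}.
\]
They satisfy $p_C=p_D=\frac12=p_4$, so node 4 accepts them whenever it selects them.

Assume that $x(t)$ converges to some $z$. At the infinitely many times when node 4 selects $C$,
\[
x_4(t+1)-x_4(t)=\delta\big(x_C(t)-x_4(t)\big).
\]
Passing to the limit along these times gives $z_C=z_4$. In the same way $z_D=z_4$. Therefore
\[
0=m(z_C-z_D)=z_1-z_2=x_1(0)-x_2(0),
\]
a contradiction. So fluctuation is almost sure given $x(0)\in Q$. By A2, this condition has probability $\varepsilon^3(2\varepsilon)^{n-3}=(2\varepsilon)^n/8$, which proves the lower bound.

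\medskip
\noindent{\em Step 3. Fluctuation is not certain.} With probability $\eta^n$, all initial opinions lie in $[0,\eta]$. The intervals $[\min_i x_i(t),\max_i x_i(t)]$ are nested, so in that case every selected clique is accepted. Whenever all nodes select the same clique, the length of the interval is multiplied by $1-\delta$. On $\mathsf R$ the intervals thus shrink to a point, and the opinions converge. This proves the upper bound. \hfill$\square$

\section*{C. A Counterexample to Theorem 5 of \cite{source}}

The hypotheses of that theorem are
\[
\frac{n+3}2\leq m\leq\frac{2n}3,\qquad n-m+2\leq K\leq m-1,\qquad \beta<\eta<\Big(6+\frac{4n}{m(n-1)}\Big)^{-1}.
\]
They hold for $n=9$, $m=6$, $K=5$ and $0<\beta<\eta=1/30$. The proposed initial states are then
\[
x=\big(0,0,0,0,\tfrac12+e,1,1,1,1\big),\qquad |e|<\beta .
\]
Every clique contains a $0$ and a $1$. Its average lies in $[1/6,5/6]$, so only node 5 can move.

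Let $q$ be the state with $e=0$. Then $x_C-x_5$ is within $|e|$ of $q_C-\frac12$, which is a multiple of $1/12$. Since $1/12-1/30>\eta$, node 5 can accept $C$ only if $q_C=\frac12$. Such a clique consists of three zeros and three ones, so $x_C=\frac12$. Each step therefore leaves $e$ unchanged or multiplies it by $1-\delta$. All opinions converge, for every sequence of selections. \hfill$\square$

\end{document}
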